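# Which Policy Does Guided Diffusion Evaluate? A Critical Stitching Window and Limits on Policy Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based off-policy evaluation steers a model of behavior trajectories with the gradient of the policy likelihood ratio. Its existing guarantee takes the steered sampler to produce the importance-weighted law. We analyze the sampler itself, with exact scores and in the continuous-time limit of DDPM.

For smooth nonlinear control-affine systems with Gaussian policies, in a diffusive scaling with $L\to\infty$ decisions per unit time, we identify the policy that is evaluated when windows of length $w$ are stitched with a fixed guidance coefficient. There is a transition at $w\asymp\sqrt L$. Above it, the estimate converges to the value of the *behavior* policy. At or below it, the estimate converges to the value of an explicit smoothed policy, and it can misrank the target for every positive coefficient. We give two training-free corrections, consistent in this setting for $w=o(\sqrt L)$ and $w=o(L)$ respectively.

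We also prove two limits that hold for arbitrary dynamics with bounded trajectories. The first bounds how far odd Lipschitz guidance, or bounded action-only guidance under sub-Gaussian exploration, can move the mean trajectory. The second concerns smooth policies and normalized guidance with bounded coefficients, started at a signal level at least inverse polynomial in $w$. Up to $\tilde O(w^{-1/4})$, a window's average linear reward then depends on the target only through its normalized mean score on pure noise. The odd-guidance and normalized-guidance bounds are sharp up to logarithms.

## 1 Introduction

| Rule | $w\ll\sqrt L$ | $w\sim c\sqrt L$ | $\sqrt L\ll w\ll L$ | $w\asymp L$ |
|---|---|---|---|---|
| Noisy guidance [1] | smoothed | smoothed and damped | behavior | behavior |
| Frozen guidance, $\alpha=\frac12$ | **target** | damped | behavior | behavior |
| Shifted denoising | **target** | **target** | **target** | no guarantee |

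*Table 1: The policy that each rule evaluates in the limit, under Assumption 3.1 and with an exact behavior model.*

Off-policy evaluation (OPE) estimates the return of a target policy $\pi$ from data collected by a behavior policy $\beta$. The variance of importance sampling can grow exponentially with the horizon. This has motivated training a diffusion model on behavior trajectories and steering it toward $\pi$ during denoising [2].

Goli et al. [1] developed this approach into STITCH-OPE, which guides with the gradient of $\log(\pi/\beta)$ and joins short windows end to end. They found that short windows usually beat full trajectories. Their error bound treats the guided law as the behavior law multiplied by the likelihood ratio, so its bias term vanishes when the model is exact.

Gradient guidance is known not to sample that product in general [3–5], and its law can be written as a path integral [6–8]. These results leave open the questions that matter for OPE. Is the discrepancy a small correction or the whole effect of the policy? Which policy is being evaluated? What does stitching change? We make the following contributions.

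- **The Evaluated Policy and a Critical Window.** For smooth control-affine systems in a diffusive scaling, Theorem 3.2 gives the limit of the estimate in closed form. With a fixed coefficient and $w\gg\sqrt L$, the entire effect of the target is lost, although importance sampling has bounded variance. Stitching is therefore needed even when the model is perfect.

- **Consistent Corrections.** In the same setting, half-strength guidance computed at the window's first state is consistent precisely when $w=o(\sqrt L)$. The exact sampler for linear tilts of Moitra et al. [9], applied window by window, extends this range to $w=o(L)$.

- **Limits for Arbitrary Dynamics.** Theorems 3.4 and 3.5 bound the effect of action-only, odd and normalized guidance on the mean trajectory, under conditions on the guidance and the exploration. They require bounded trajectories, but no smoothness, mixing or Markov property of the dynamics.

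## 2 Preliminaries

**Windows and Stitching.** A window is a vector $x=(s_0,a_0,\dots,a_{w-1},s_w)\in\mathbb R^n$, with states in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$. Let $p$ be its law under $\beta$ given $s_0$. Its law under $\pi$ is $\rho p$, where
$$\rho(x)=\prod_{j<w}\frac{\pi(a_j\mid s_j)}{\beta(a_j\mid s_j)}.$$
Stitching draws $T/w$ windows, each starting at the last state of the previous one. We write $\hat J$ for the expected return of a stitched trajectory, so $\hat J-J(\pi)$ is the bias.

**Guided Diffusion.** For a signal level $m\in(0,1)$, let $p_m$ be the law of $mx+\sqrt{1-m^2}\,\xi$. Throughout, $\xi$ denotes an independent standard Gaussian vector. Guided DDPM [10, 11] adds the step variance times a guidance vector $g$ to each denoising mean. Its continuous-time form is
$$dX=\left(\tfrac12X+\nabla\log p_m(X)+g\right)du+dW_u,\qquad u=2\log m.\tag{1}$$
We run (1) from $X\sim p_{m_0}$ to $m=1$, which takes time $K=2\log(1/m_0)$. Its law is $Q$, and $S_j,A_j$ are the state and action slots of $X$. Starting from $\mathcal N(0,I)$ instead changes the output law by at most $\mathrm{TV}(p_{m_0},\mathcal N(0,I))$.

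## 3 Proposed Methodology

### 3.1 Guidance Rules

We study two rules from [1].

- **Noisy guidance** is $g=\alpha\nabla\log\rho(X)$. The derivation in [1] gives $\alpha=1$.
- **Normalized guidance**, used in their pseudocode, is $g=\alpha G_\pi/|G_\pi|-\lambda G_\beta/|G_\beta|$. Here $G_\pi=\nabla_X\sum_j\log\pi(A_j\mid S_j)$, $G_\beta$ is defined likewise, and $0/|0|=0$.

Our corrections are defined for the following systems.

**Assumption 3.1 (Diffusive control).** The dynamics and policies are
$$s_{j+1}=s_j+\frac{b(s_j)}L+\frac{B(s_j)a_j}{\sqrt L},\qquad \beta(\cdot\mid s)=\mathcal N\Big(\frac{\mu_\beta(s)}{\sqrt L},I\Big),\quad \pi(\cdot\mid s)=\mathcal N\Big(\frac{\mu_\pi(s)}{\sqrt L},I\Big).$$
The initial state is fixed and the return is $L^{-1}\sum_{j<T}R(s_j)$. The functions $b,B,\mu_\beta,\mu_\pi,R$ are smooth, and they and all their derivatives are bounded. The window $w$ divides $T$. As $L\to\infty$, we have $T/L\to H\in(0,\infty)$, $m_0\to0$ and $K=O(\log L)$.

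Thus $L$ is the number of decisions over which the state changes by order one. Let $\delta=\mu_\pi-\mu_\beta$. Let $\eta\in\mathbb R^n$ equal $\delta(s_0)/\sqrt L$ in every action slot and zero in every state slot.

- **Frozen guidance** is $g=\alpha\eta$.
- **Shifted denoising** is unguided sampling from the law proportional to $e^{\eta\cdot x}p(dx)$. It needs no retraining. As observed in [9], completing the square shows that the noisy score of this law is
$$\nabla\log p_m\Big(X+\frac{1-m^2}m\,\eta\Big)+\frac\eta m.$$

### 3.2 Theoretical Analysis of Stitching

For a feedback law $\mu$, define the limiting value
$$\mathcal J(\mu)=\mathbb E\int_0^HR(s_t)\,dt,\qquad ds=(b+B\mu)\,dt+B\,dW.$$
Then $J(\pi)\to\mathcal J(\mu_\pi)$ and $J(\beta)\to\mathcal J(\mu_\beta)$. Also define
$$\chi(z)=\frac{\tanh z}z,\qquad |B|=(B^\top B)^{1/2},\qquad U_m\delta(s)=\mathbb E\,\delta\big(ms+\sqrt{1-m^2}\,\xi\big),$$
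with $\chi(0)=1$. Our main result follows. Its proof is in Appendix B.

**Theorem 3.2 (The evaluated policy).** *Under Assumption 3.1, fix $\alpha>0$ and let $w/\sqrt L\to c\in[0,\infty]$.*

*(i) If $c<\infty$, noisy guidance gives $\hat J\to\mathcal J(\mu_\beta+\delta_c)$, where*
$$\delta_c(s)=2\alpha\int_0^1\underbrace{\chi\big(cm|B(s)|\big)}_{\text{damping}}\ \underbrace{U_m\delta(s)}_{\text{smoothing}}\,dm.\tag{2}$$
*The same holds for frozen guidance with $U_m\delta$ replaced by $\delta$.*

*(ii) For both rules and all large $L$,*
$$|\hat J-J(\beta)|\le C\Big[\big(\sqrt L/w\big)^{1/2}+L^{-1/4}\log^3L\Big].$$
*In particular, both evaluate the behavior policy when $c=\infty$.*

*(iii) Shifted denoising satisfies $|\hat J-J(\pi)|\le C\sqrt{w/L}$.*

*The constants do not depend on $w$ or $L$.*

Call a rule *consistent* if $\hat J-J(\pi)\to0$ for every system satisfying Assumption 3.1.

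**Corollary 3.3.** *Fix $\alpha>0$ and $c\in[0,\infty]$. Frozen guidance is consistent if and only if $\alpha=\frac12$ and $c=0$. Noisy guidance is never consistent.*

**Remarks.** Formula (2) separates three effects. The factor two is a property of the DDPM sampler, related to one found in [5] for classifier-free guidance. Smoothing arises because the policy is queried at noisy states. At $c=0$ these two effects multiply the degree-$j$ Hermite component of $\delta$ by $2\alpha/(j+1)$, so no coefficient is right for two different degrees.

Damping produces the critical window. Suppose that actions are standard Gaussian, states are a linear function $\Theta a$ of them, and $g$ is a constant push on the actions. By Lemma A.2, the mean action moves by $2\int_0^1(I+m^2\Theta^\top\Theta)^{-1}g\,dm$. In a direction where the true action-to-state gain is $\sigma$, the gain under guidance is therefore $2\arctan\sigma$, which is bounded. **Large consequences are denoised before guidance has moved the actions that cause them.** The largest gain within a window has order $w/\sqrt L$, and stitching keeps it small.

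### 3.3 Theoretical Analysis for Arbitrary Dynamics

We now drop Assumption 3.1. The next results concern one window, which may be the whole trajectory. Their proofs are in Appendices C–E.

**Theorem 3.4 (Guidance ceiling).** *Let $p$ be any law with $|x|\le D$, where $D\ge2$. Assume one of the following.*

*(a) The guidance depends arbitrarily on the sampler's past, vanishes in the state slots, and satisfies $|g|\le\theta$. Under $p$, the vector $a$ of all actions satisfies $\mathbb Ee^{v\cdot(a-\mathbb Ea)}\le e^{\sigma^2|v|^2/2}$ for every $v$. Set $N=\sigma\theta$.*

*(b) The guidance $g=g(m,X)$ is odd and $\Lambda$-Lipschitz in $X$. Set $N=\Lambda D$.*

*Then, for an absolute constant $C$ and every $m_0$,*
$$|\mathbb E_Qx-\mathbb E_px|\le C\sqrt{ND}\,\log D.$$

**Remarks.** Case (a) allows any feedback policy, queried at noisy or denoised states. It includes the action-gradient rule of [2] when that rule is used in (1). Suppose that coordinates have size $O(1)$, $\sigma=O(1)$, and $\theta=\theta_0\sqrt{wd_a}$. Then the window average of a linear reward with $O(1)$ range and coefficient norm $O(d_s^{-1/2})$ moves by at most
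$$O\big(\sqrt{\theta_0}\,(d_a/d_s)^{1/4}\log n\big)\qquad(d_a\le d_s).$$
High-dimensional states thus limit action guidance even when its strength per step is of order one. Case (b) covers unnormalized guidance for policies invariant under $(s,a)\mapsto(-s,-a)$. There $\Lambda$ is a one-step Hessian bound and does not grow with $w$.

For the next result, define the *signature* of a policy by evaluating it on a standard Gaussian state-action pair:
$$\mathrm{sig}(\pi)=\frac{\mathbb E\,\nabla\log\pi(\xi)}{\big(\mathbb E|\nabla\log\pi(\xi)|^2\big)^{1/2}}\in\mathbb R^{d_s+d_a}.$$

**Theorem 3.5 (Normalized guidance sees only the signature).** *Fix $M\ge1$ and let $w\ge3$. Let $p$ be any law under which each $(s_j,a_j)$ and $s_w$ have norm at most $M$. Suppose that $\log\pi$ and $\log\beta$ are $C^2$ on $\mathbb R^{d_s+d_a}$, with first and second derivatives at $z$ bounded by $M(1+|z|)^M$. Let $\alpha,\lambda\in[0,M]$ and $m_0\ge w^{-M}$.*

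*Let $Q$ use normalized guidance. Let $\bar Q$ use the constant guidance $\bar g$ whose $w$ state-action blocks all equal $(\alpha\,\mathrm{sig}(\pi)-\lambda\,\mathrm{sig}(\beta))/\sqrt w$ and whose last slot is zero. Then*
$$|\mathbb E_Qx-\mathbb E_{\bar Q}x|\le Cw^{1/4}(\log w)^C,$$
*where $C$ depends only on $M$, the dimensions and the two policies.*

Consequently, two targets with the same signature receive the same average linear reward up to $\tilde O(w^{-1/4})$, uniformly over these environments. The Gaussian inputs that determine the signature need not resemble any reachable state.

**Proposition 3.6 (Sharpness).** *There are constants $c_0,c_1>0$ and a linear Gaussian policy $\pi$ with $\mathrm{sig}(\pi)=0$ for which the following holds. For all large $w$, take $\alpha=c_0/\sqrt{\log w}$ and $m_0=1/w$. There is a law with blocks of norm at most $2$ for which both $g=\alpha G_\pi/\sqrt w$ and $g=\alpha G_\pi/|G_\pi|$ give*
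$$|\mathbb E_Qx-\mathbb E_px|\ge c_1w^{1/4}/\sqrt{\log w}.$$

The first rule has $N\asymp\alpha$ and $D\asymp\sqrt w$, and the second has $\bar g=0$. So Theorems 3.4(b) and 3.5 are sharp up to logarithms. For the first rule, concatenating $k$ independent copies multiplies $N$, $D$ and the displacement by $\sqrt k$, which extends sharpness to larger $N$.

## 4 Worked Examples

**One Decision with Lasting Consequences.** Let behavior actions be independent and uniform on $[-1,1]$. Let $s_0=0$, let $s_j=\mathrm{sign}(a_0)$ for $j\ge1$, and take $w=T$. The target changes only the first action, with $\rho=e^{a_0}/\sinh1<2.32$. This raises the expected average of $s_1,\dots,s_T$ from $0$ to $\tanh\frac12\approx0.46$.

By Theorem 3.4(a), every action guidance of norm at most $\alpha$ reports $O(\sqrt\alpha\,T^{-1/4}\log T)$. An exact model and a bounded likelihood ratio therefore do not control the bias. A correct answer requires $\alpha=\Omega(\sqrt T/\log^2T)$.

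**A Wrong Ranking for Every Coefficient.** In Assumption 3.1, take scalar states and actions with
$$b=\mu_\beta=0,\quad B\equiv\sigma>0,\quad s_0=0,\quad H=1,\quad R=\tanh,\quad\delta(s)=\cos3s-\tfrac12.$$
By symmetry $\mathcal J(0)=0$. As $\sigma\to0$, the target's state satisfies $s_t/\sigma\to t/2+W_t$, so $\mathcal J(\delta)/\sigma\to\frac14$. Fix $\sigma$ small enough that the target is strictly better than the behavior.

For every $s$, we have $U_m\delta(s)\le e^{-9(1-m)/2}-\frac12$. The right side increases in $m$ and has integral at most $\frac29-\frac12<0$. The weight $\chi(cm\sigma)$ is positive and nonincreasing in $m$. Chebyshev's integral inequality gives $\delta_c<0$ everywhere, and hence $\mathcal J(\delta_c)<0$. Noisy guidance ranks the target *below* the behavior for every $\alpha>0$ and every finite $c$.

**Proof of Corollary 3.3.** The last example and Theorem 3.2(ii) settle noisy guidance and the case $c=\infty$. For frozen guidance, sufficiency is Theorem 3.2(i). For necessity, use the same system with $\delta\equiv1$. The value is strictly increasing in a constant drift, so consistency forces $2\alpha\int_0^1\chi(cm\sigma)\,dm=1$ for all $\sigma>0$. Since $\chi$ is strictly decreasing, $c=0$ and $\alpha=\frac12$. ∎

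## 5 Limitations

All results assume exact scores and the sampler (1). They do not cover deterministic samplers, discretization error or added Langevin steps. Theorem 3.2 fixes $\alpha$ and uses equal target and behavior coefficients. Theorems 3.4 and 3.5 control means, and hence linear rewards. Both corrections ignore feedback within a window. Shifted denoising also queries the score far from its training inputs at small $m$, which may matter for a learned model. We report no experiments.

## 6 Conclusion

For smooth controlled diffusions, we identified the policy that guided stitching evaluates. With a fixed coefficient, guidance loses its effect once the window is much longer than the square root of the system's time scale. Two simple changes restore consistency for suitable windows. For bounded trajectories with arbitrary dynamics, we bounded the effect of three classes of guidance on the mean. A natural next question is how much of the longer range of shifted denoising survives score error.

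## References

[1] H. Goli, M. Gimelfarb, N. De Lara, H. Nishimura, M. Itkina, F. Shkurti. STITCH-OPE: Trajectory stitching with guided diffusion for off-policy evaluation. NeurIPS, 2025.

[2] M. Jackson, M. Matthews, C. Lu, B. Ellis, S. Whiteson, J. Foerster. Policy-guided diffusion. arXiv:2404.06356.

[3] C. Lu et al. Contrastive energy prediction for exact energy-guided diffusion sampling in offline reinforcement learning. ICML, 2023.

[4] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

[5] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

[6] G. Corso et al. Particle guidance: non-I.I.D. diverse sampling with diffusion models. arXiv:2310.13102.

[7] M. Skreta et al. Feynman–Kac correctors in diffusion. arXiv:2503.02819.

[8] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, M. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538.

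[9] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[10] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[11] P. Dhariwal, A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.

[12] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[13] M. Fujisaki, G. Kallianpur, H. Kunita. Stochastic differential equations for the non linear filtering problem. Osaka J. Math., 1972.

[14] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

[15] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.

[16] J.-M. Bismut. *Large Deviations and the Malliavin Calculus.* Birkhäuser, 1984.

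[17] M. Janner, Y. Du, J. Tenenbaum, S. Levine. Planning with diffusion for flexible behavior synthesis. ICML, 2022.

[18] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[19] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.

[20] M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.

[21] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.

## Appendix A Definitions and Tools

We use Eldan's stochastic localization, in the form described in [12]. Set
$$r=\frac{m^2}{1-m^2},\qquad Y_r=\sqrt{r(1+r)}\,X,\qquad\nu(dr)=\frac{dr}{\sqrt{r(1+r)}}=\frac{2\,dm}{1-m^2}.$$
Let $r_0$ correspond to $m_0$, and put $g_r=0$ for $r<r_0$.

Under the reference law $P$, draw $x\sim p$ and let $Y_r=rx+W_r$. Unmarked expectations and the norms $\|\cdot\|_q$ refer to $P$. Let $\mathcal F_r$ be the filtration of $Y$. The posterior of $x$ given $\mathcal F_r$ is
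$$e^{Y_r\cdot x-r|x|^2/2}\,p(dx)\big/\Phi(r,Y_r),\tag{3}$$
where $\Phi$ is the normalizer. Write $\hat x_r=\hat x(r,Y_r)$ and $\mathrm{Cov}_r$ for the posterior mean and covariance. The innovation $\tilde W_r=Y_r-\int_0^r\hat x_t\,dt$ is a Brownian motion under $P$.

Since $\nabla\log p_m(X)=(m\hat x_r-X)/(1-m^2)$ and $dr=r(1+r)\,du$, equation (1) becomes
$$dY_r=\hat x_r\,dr+g_r\,\nu(dr)+d(\text{Brownian motion}).\tag{4}$$
Thus $Z=dQ/dP$ is the stochastic exponential of $\int g_r\cdot d\tilde W_r/\sqrt{r(1+r)}$. The total quadratic variation of this integral is $\mathcal E=\int|g|^2du$. In every use below, $x$ is sub-Gaussian and $g$ grows at most linearly in $X$, so Novikov's condition holds on short intervals of $u$. The output is $x=\lim_{r\to\infty}Y_r/r$ under both laws.

**Lemma A.1 (Change of measure).** *We have $\mathbb EZ^2\le(\mathbb Ee^{6\mathcal E})^{1/2}$. If $\mathbb EZ^2\le e^\omega$ and $q\ge2+\omega$, then $\mathbb E_Q|U|\le e\|U\|_q$ for every $U$.*

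*Proof.* Write $Z=e^{\mathcal M-\mathcal E/2}$. The first claim is Cauchy–Schwarz applied to $Z^2=e^{2\mathcal M-4\mathcal E}e^{3\mathcal E}$. For $q'=q/(q-1)\le2$, Jensen's inequality gives $\mathbb EZ^{q'}=\mathbb E_QZ^{q'-1}\le e^{\omega(q'-1)}$. Hence $\|Z\|_{q'}\le e^{\omega/q}\le e$, and Hölder's inequality finishes the proof. ∎

**Lemma A.2 (Response).** *Let $\mathbb EZ^2<\infty$, let $F(x)$ have all moments, and put $f_r=\mathbb E[F\mid\mathcal F_r]$. Then*
$$\mathbb E_QF-\mathbb EF=\int_{r_0}^\infty\mathbb E_Q\big[\mathrm{Cov}_r(F,x\cdot g_r)\big]\,\nu(dr).$$
*For any fixed vector $x^\circ$ and any $\mathcal F_r$-measurable $\psi$,*
$$\|\mathrm{Cov}_r(F,x\cdot g_r)\|_q\le\|F-f_r\|_{2q}\|(x-x^\circ)\cdot g_r\|_{2q},\qquad\|F-f_r\|_q\le2\|F-\psi\|_q.$$

*Proof.* The filtering equation [13] states that $df_r=\mathrm{Cov}_r(F,x)\cdot d\tilde W_r$. Both $f_r$ and $Z_r=\mathbb E[Z\mid\mathcal F_r]$ are square-integrable martingales. So $\mathbb E[ZF]-\mathbb EF=\mathbb E\langle Z,f\rangle_\infty$, which is the identity. The inequalities follow from Hölder's inequality and the contractivity of conditional expectation. ∎

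**Lemma A.3 (Stability).** *Suppose two sequences of laws of $(U,U',Y)$ are at total variation distance $o(1)$, and $U,U'$ have bounded fourth moments under both. Then their values of $\mathbb E\,\mathrm{Cov}(U,U'\mid Y)$ differ by $o(1)$.*

*Proof.* By polarization it suffices to treat $\inf_\psi\mathbb E(U-\psi(Y))^2$. Clipping $U$ to $[-k,k]$ changes the square root of this quantity by $O(1/k)$. After clipping we may restrict to $|\psi|\le k$, so the two infima differ by at most $4k^2\,\mathrm{TV}$. Take the limit along the sequence and then let $k\to\infty$. ∎

We also use Rio's inequality [14]. For martingale differences $d_j$ and $q\ge2$,
$$\Big\|\sum_jd_j\Big\|_q^2\le(q-1)\sum_j\|d_j\|_q^2.\tag{5}$$

## Appendix B Proof of Theorem 3.2

Put $\epsilon=w/L$, which is bounded. All estimates are uniform in the time and state at which a window starts.

### B.1 Reduction to One Window

We use the telescoping argument of weak error analysis [15]. Let $\Delta$ be the claimed change of feedback law: $\delta_c$ in part (i), $0$ in part (ii), and $\delta$ in part (iii). It is smooth with bounded derivatives, because $y\mapsto\chi(\sqrt y)$ is analytic near $[0,\infty)$.

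Let $V(t,s)$ be the value function of the limiting diffusion with feedback $\mu_\beta+\Delta$ and terminal time $T/L$. Since the coefficients are smooth with bounded derivatives, so is $V$, and
$$\partial_tV+(b+B\mu_\beta+B\Delta)\cdot\nabla V+\tfrac12\mathrm{tr}(BB^\top\nabla^2V)+R=0.$$
For a window starting at $(t,s_0)$, define
$$F=V(t+\epsilon,s_w)-V(t,s_0)+\frac1L\sum_{j<w}R(s_j),\qquad\zeta=B(s_0)^\top\nabla V(t,s_0),\qquad\bar a=\frac1{\sqrt w}\sum_{j<w}a_j.$$
Summed over the $O(1/\epsilon)$ windows, $F$ telescopes to the return minus the initial value of $V$. It therefore suffices to bound $\mathbb E_QF/\epsilon$.

Under $P$, the state increments are conditionally Gaussian with covariance $O(1/L)$ and mean $O(1/L)$. Hence
$$\|s_j-s_i\|_q\le C\sqrt{q|j-i|/L},\qquad\|s_j-s_j^{\rm lin}\|_2\le C\epsilon,\tag{6}$$
where $s_j^{\rm lin}=s_0+B(s_0)\sum_{i<j}a_i/\sqrt L$. Taylor expansion then gives
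$$F=\sqrt\epsilon\,\zeta\cdot\bar a+F',\qquad\|F'\|_2\le C\epsilon.\tag{7}$$
By the equation for $V$, each behavior step contributes $-L^{-1}(B\Delta)\cdot\nabla V+O(L^{-3/2})$ in conditional expectation. Therefore
$$\mathbb EF=-\epsilon\,\zeta\cdot\Delta(s_0)+O(\epsilon^{3/2}),\qquad\text{and}\qquad\mathbb EF=O(\epsilon L^{-1/2})\ \text{ if }\Delta=0.\tag{8}$$
The second bound, applied to either policy, shows that its true value is within $O(L^{-1/2})$ of its diffusion value at horizon $T/L$.

### B.2 Size of the Guidance

Let $x^\circ=(s_0,0,s_0,0,\dots,s_0)$. For noisy guidance set $G_r=w^{-1/2}\sum_{j<w}a_j\cdot\delta(S_j)$. For frozen guidance set $G_r=\bar a\cdot\delta(s_0)$.

**Lemma B.1.** *For both rules, all $r\ge r_0$, all $q\ge2$ and all large $L$,*
$$\|G_r\|_q\le Cq,\qquad\big\|(x-x^\circ)\cdot g_r-\alpha\sqrt\epsilon\,G_r\big\|_q\le Cq^2\epsilon,\qquad\mathbb EZ^2\le e^{CK\epsilon}.$$

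*Proof.* For noisy guidance, the $j$-th action and state slots of $g$ are
$$\alpha L^{-1/2}\delta(S_j)\qquad\text{and}\qquad\alpha L^{-1/2}\nabla\delta(S_j)^\top A_j+O(1/L).$$
At fixed $r$, reveal the clean and noisy variables in trajectory order. Given everything up to $(s_j,S_j)$, each of $a_j$ and $A_j$ is a standard Gaussian vector plus a mean of size $O(L^{-1/2})$. Applying (5) and (6) to the centered terms, and the triangle inequality to the rest, proves the first two bounds.

Also $|g|^2\le C(w+\chi^2_{wd_a})/L$, where $\chi^2_{wd_a}$ is a chi-squared variable. Since $K/L\to0$, Jensen's inequality in $u$ gives
$$\mathbb Ee^{6\mathcal E}\le\sup_u\mathbb Ee^{6K|g|^2}\le e^{CK\epsilon}.$$
Now apply Lemma A.1. For frozen guidance the same argument applies with no state term. ∎

### B.3 Long Windows: Part (ii)

The states can be recovered at a low signal-to-noise ratio. Let $\ell=\lceil\sqrt{L/r}\rceil$. If $\ell\le w+1$, estimate $s_j$ by averaging $Y_r/r$ over $\ell$ consecutive state slots that include $j$. By (6), the error in $L^q$ is at most
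$$C\sqrt q\Big(\sqrt{(\ell-1)/L}+(r\ell)^{-1/2}\Big)\le C\sqrt q\,(Lr)^{-1/4}.$$
If $\ell>w+1$, the estimate $s_0$ achieves the same bound.

Substituting these estimates into $F$ gives $\|F-f_r\|_q\le C\sqrt q\,(Lr)^{-1/4}$. Take $q=2+CK\epsilon$. Lemmas A.1, A.2 and B.1 yield
$$|\mathbb E_QF-\mathbb EF|\le Cq^3\sqrt\epsilon\,L^{-1/4}\int_0^\infty r^{-1/4}\,\nu(dr),$$
and the integral is finite. Combining this with (8) and summing over windows,
$$|\hat J-J(\beta)|\le C(1+K^3\epsilon^3)\,\epsilon^{-1/2}L^{-1/4}+CL^{-1/2}.$$
Since $\epsilon^{-1/2}L^{-1/4}=(\sqrt L/w)^{1/2}$, this proves (ii). ∎

### B.4 Short and Critical Windows: Part (i)

Now $w=O(\sqrt L)$.

**Lemma B.2.** *For noisy guidance and each fixed $r>0$,*
$$\mathbb E\,\mathrm{Cov}_r(\bar a,G_r)=(1-m^2)\,\chi\big(cm|B(s_0)|\big)\,U_m\delta(s_0)+o(1).$$
*For frozen guidance the same holds with $\delta$ in place of $U_m\delta$.*

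*Proof.* Consider the linearized model with independent standard Gaussian actions and states $s_j^{\rm lin}$. By the chain rule and (6), the relative entropy between the true and linearized laws of $(a,Y_r)$ is at most
$$C\epsilon+\frac r2\sum_j\mathbb E|s_j-s_j^{\rm lin}|^2\le C(\epsilon+rw\epsilon^2)\to0.$$
The variables $\bar a$ and $G_r$ are functions of $(a,Y_r)$, with bounded fourth moments in both models. By Lemma A.3 we may compute in the linearized model.

Let $\Theta$ be the $w\times w$ lower triangular matrix of ones, and write $B=B(s_0)$. The posterior covariance of $a$ is the deterministic matrix
$$\Sigma=(1-m^2)\Big(I+\frac{m^2}L\,\Theta^\top\Theta\otimes B^\top B\Big)^{-1}.$$
Writing $\Sigma_{ij}$ for its blocks, we get $\mathbb E\,\mathrm{Cov}_r(\bar a,G_r)=w^{-1}\sum_{i,j}\Sigma_{ij}\,\mathbb E\delta(S_j)$. We have $\|\Sigma\|\le1$ and $\mathbb E\delta(S_j)=U_m\delta(s_0)+O(\sqrt\epsilon)$. For frozen guidance, $\delta(S_j)$ is replaced by $\delta(s_0)$. In both cases it remains to evaluate $w^{-1}\sum_{i,j}\Sigma_{ij}$.

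Work in an eigendirection of $|B|$ with eigenvalue $\sigma$, and put $\kappa=m\sigma/\sqrt L$. The case $\kappa=0$ is immediate. Otherwise, let $\varphi$ solve $(I+\kappa^2\Theta^\top\Theta)\varphi=\mathbf1$. Put $y_j=\sum_{i\le j}\varphi_i$ for $1\le j\le w$, with $y_0=0$ and $y_{w+1}=y_w+1$. Subtracting consecutive equations gives
$$y_{j+1}-2y_j+y_{j-1}=\kappa^2y_j,\qquad1\le j\le w.$$
Hence $y_j$ is proportional to $\sinh(j\vartheta)$, where $2\sinh(\vartheta/2)=\kappa$. The boundary condition gives
$$\frac{\mathbf1^\top\varphi}w=\frac{y_w}w=\frac{\sinh(w\vartheta)}{w\kappa\cosh\big((w+\frac12)\vartheta\big)}=\chi(cm\sigma)+o(1).$$
The last step uses $\kappa\to0$ and $w\kappa-cm\sigma\to0$, uniformly for bounded $\sigma$. ∎

By Lemma B.1, $\|Z-1\|_2\to0$. So $\mathbb E_QF'-\mathbb EF'=o(\epsilon)$ for the remainder in (7).

Estimating $\bar a$ either by zero or from the action slots of $Y_r/r$ gives
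$$\|\bar a-\mathbb E[\bar a\mid\mathcal F_r]\|_4\le C\min(1,r^{-1/2}),$$
which is $\nu$-integrable. Apply Lemma A.2 to $\bar a$. Replacing $\mathbb E_Q$ by $\mathbb E$ in the integrand costs $O(\|Z-1\|_2\sqrt\epsilon)$. Replacing $(x-x^\circ)\cdot g_r$ by $\alpha\sqrt\epsilon\,G_r$ costs $O(\epsilon)$. By Lemma B.2 and dominated convergence, along any sequence of starting states,
$$\mathbb E_Q\bar a-\mathbb E\bar a=\alpha\sqrt\epsilon\int_{r_0}^\infty\mathbb E\,\mathrm{Cov}_r(\bar a,G_r)\,\nu(dr)+o(\sqrt\epsilon)=\sqrt\epsilon\,\big(\delta_c(s_0)+o(1)\big).$$
Thus $\mathbb E_QF-\mathbb EF=\epsilon\,\zeta\cdot\delta_c(s_0)+o(\epsilon)$. This cancels the leading term of (8), so $\mathbb E_QF=o(\epsilon)$, which proves (i). ∎

### B.5 Shifted Denoising: Part (iii)

Here the window has density $Z=e^{\eta\cdot x}/\mathbb Ee^{\eta\cdot x}$ relative to $p$, and $\eta\cdot x=\sqrt\epsilon\,\delta(s_0)\cdot\bar a$. The vector $\bar a$ is a standard Gaussian plus a term bounded by $C\sqrt\epsilon$. Hence
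$$\|Z-1-\eta\cdot(x-\mathbb Ex)\|_2\le C\epsilon,\qquad\mathrm{Cov}(\bar a)=I+O(\sqrt\epsilon).$$
By (7), $\mathbb E[(Z-1)F]=\epsilon\,\zeta\cdot\delta(s_0)+O(\epsilon^{3/2})$. By (8) with $\Delta=\delta$, each window contributes $O(\epsilon^{3/2})$. Summing over windows proves (iii). ∎

## Appendix C Proof of Theorem 3.4

The displacement is at most $2D$, so we may assume $N\le D/4$.

Let $Q^\circ$ be the *null law*, under which $x\sim p$ is independent of $Y$, and $Y$ solves (4) with $\hat x$ replaced by zero. Then $W^\circ_r=Y_r-\int_0^rg\,d\nu$ is a Brownian motion under $Q^\circ$.

**Lemma C.1.** *With $x^\circ=\mathbb E_px$, we have $\mathbb E_{Q^\circ}\exp\big[((x-x^\circ)\cdot g_r)^2/(CN)^2\big]\le2$ for all $r$.*

*Proof.* In case (a), condition on $Y$ and use the assumption on the actions.

In case (b), the null process solves
$$dX=\Big(-\frac{1+m^2}{2(1-m^2)}X+g\Big)du+dW$$
from $\mathcal N(0,(1-m_0^2)I)$. Its law is symmetric, so $g$ has mean zero. Since $\Lambda\le\frac14$, the drift contracts at rate at least $\frac14$. Changing the initial point by $\iota$ and the noise by $\int\dot h\,du$ therefore changes $X$ by at most $|\iota|+\sqrt2\|\dot h\|_{L^2}$. Given $x$, the variable $(x-x^\circ)\cdot g$ is thus a centered, $C\Lambda D$-Lipschitz function of the Gaussian inputs. Gaussian concentration proves the claim. ∎

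Let $Q_r$ be the following law of $(x,Y_{[0,r]})$: draw $Y$ from $Q$, then draw $x$ from (3). Let $P_r$ have density $e^{x\cdot W^\circ_r-r|x|^2/2}$ relative to $Q^\circ$. Under $P_r$, we have $x\sim p$, and $(W^\circ_t-tx)_{t\le r}$ is an independent Brownian motion.

**Lemma C.2.** *Define $k(r)\ge0$ by $\mathrm{KL}(Q_r\|P_r)=k(r)^2/2$, and let $\nu_r=\nu([0,r])=2\,\mathrm{arcsinh}\sqrt r$. Then*
$$k(r)^2\le CN\nu_r\,(1+D\sqrt r).$$

*Proof.* By Girsanov's theorem, the density of $Y$ under $Q$ relative to its null law is $\exp(\int\hat x\cdot dW^\circ-\frac12\int|\hat x|^2dt)$. By Itô's formula, $\log\Phi(r,Y_r)=\int\hat x\cdot dY-\frac12\int|\hat x|^2dt$. So that density equals $\Phi(r,Y_r)\exp(-\int\hat x\cdot g\,d\nu)$. Multiplying by (3) cancels $\Phi$ and gives
$$\frac{dQ_r}{dP_r}=\exp\int_0^r(x-\hat x_t)\cdot g_t\,\nu(dt).\tag{9}$$

Let $h=1+\sup_{t\le r}\mathrm{KL}(Q_t\|Q^\circ)$. This is finite because $x$ is bounded and $g$ has at most linear growth. For $t\le r$,
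$$\mathbb E_{Q_r}[(x-\hat x_t)\cdot g_t]=\mathbb E_{Q_r}[(x-x^\circ)\cdot g_t]-\mathbb E_{Q_t}[(x-x^\circ)\cdot g_t].$$
By Lemma C.1 and the Donsker–Varadhan inequality, each term is at most $CN\sqrt h$ in absolute value. Hence $k(t)^2\le CN\nu_r\sqrt h$ for every $t\le r$.

Under $Q^\circ$, the variable $x\cdot W^\circ_t$ is centered and sub-Gaussian with variance proxy $D^2t$. Consequently
$$\mathrm{KL}(Q_t\|Q^\circ)\le\mathbb E_{Q_t}[x\cdot W^\circ_t]+k(t)^2/2\le\big(D\sqrt{2r}+CN\nu_r\big)\sqrt h.$$
Taking the supremum over $t\le r$ gives $\sqrt h\le1+D\sqrt{2r}+CN\nu_r$. Since $N\le D$ and $\nu_r\le2\sqrt r$, this is at most $C(1+D\sqrt r)$. Substitution proves the lemma. ∎

*Proof of the theorem.* Fix a unit vector $v$ and set
$$\phi(r)=\mathbb E_Q[v\cdot\hat x_r]=\mathbb E_{Q_r}[v\cdot x],\qquad\bar\phi(r)=\frac1r\int_0^r\phi(t)\,dt=\mathbb E_{Q_r}\Big[\frac{v\cdot W^\circ_r}r\Big].$$
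Then $\phi(0)=\mathbb E_p[v\cdot x]$, and bounded convergence gives $\bar\phi(\infty)=\mathbb E_Q[v\cdot x]$.

Under $P_r$, we have $|v\cdot x|\le D$ and $v\cdot(x-W^\circ_r/r)\sim\mathcal N(0,1/r)$. The Donsker–Varadhan inequality gives
$$|\phi(r)-\phi(0)|\le Dk(r),\qquad|\bar\phi'(r)|=\frac{|\phi(r)-\bar\phi(r)|}r\le k(r)\,r^{-3/2}.$$
By Lemma C.2, the first bound yields $|\bar\phi(D^{-2})-\phi(0)|\le C\sqrt{ND}$. The second yields
$$|\bar\phi(\infty)-\bar\phi(D^{-2})|\le C\sqrt{ND}\int_{D^{-2}}^\infty r^{-5/4}\nu_r^{1/2}\,dr\le C\sqrt{ND}\,\log D.$$
Adding these and maximizing over $v$ completes the proof. ∎

## Appendix D Proof of Theorem 3.5

Put $e_r=g_r-\bar g$ for $r\ge r_0$.

**Lemma D.1.** *For $q\ge2$, $\|x\cdot e_r\|_q\le C(q^C+\sqrt{rw})$.*

*Proof.* It suffices to treat the term for $\pi$. Let $\varsigma^2=\mathbb E|\nabla\log\pi(\xi)|^2$, which is positive because $\log\pi$ is not constant. Let $\bar G$ have $\mathbb E\nabla\log\pi(\xi)$ in every state-action block.

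Given $x$, the blocks of $X$ are independent. Each differs from a standard Gaussian $\xi$ by at most $m(M+|\xi|)$. By the growth assumption, the conditional means of $\nabla\log\pi$ and $|\nabla\log\pi|^2$ on a block differ from their Gaussian means by $O(m)$. Applying (5) conditionally on $x$,
$$\|x\cdot(G_\pi-\bar G)\|_q+\big\||G_\pi|^2-w\varsigma^2\big\|_q\le C(q^C\sqrt w+mw).$$
Now use the identity
$$\frac{x\cdot G_\pi}{|G_\pi|}-\frac{x\cdot\bar G}{\varsigma\sqrt w}=\frac{x\cdot(G_\pi-\bar G)}{\varsigma\sqrt w}+\frac{x\cdot G_\pi}{|G_\pi|}\Big(1-\frac{|G_\pi|}{\varsigma\sqrt w}\Big),$$
together with $|x|\le C\sqrt w$, $m\le\sqrt r$, and $|1-y|\le|1-y^2|$ for $y\ge0$. ∎

*Proof of the theorem.* Here $\lesssim$ hides factors $C(\log w)^C$. Let $Q^{(r)}$ use $g$ until time $r$ and $\bar g$ afterwards. The laws $Q$, $\bar Q$ and $Q^{(r)}$ all have guidance of norm at most $2M$. So Lemma A.1 applies to all of them with one $q=O(\log w)$.

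Fix a unit vector $v$ and let $F=v\cdot x$. For any fixed vector $v'$, estimating $x$ by $Y_r/r$ gives
$$\|v'\cdot(x-\hat x_r)\|_{4q}\lesssim|v'|\,r^{-1/2}.\tag{10}$$
Take $\Gamma=w^{-1/2}$. By (10), replacing $F$ by $f_\Gamma$ costs $\lesssim w^{1/4}$ under both $Q$ and $\bar Q$. If $\Gamma\le r_0$, the two laws agree on $\mathcal F_\Gamma$ and we are done.

Otherwise, let $\Psi(r,y)$ be the expectation of $f_\Gamma$ when (4) runs with guidance $\bar g$ from $Y_r=y$. Because $p$ has compact support, all derivatives of $\hat x(r,\cdot)$ are bounded and $\Psi$ is smooth. Itô's formula gives
$$\mathbb E_Qf_\Gamma-\mathbb E_{\bar Q}f_\Gamma=\int_{r_0}^\Gamma\mathbb E_Q[\nabla\Psi(r,Y_r)\cdot e_r]\,\nu(dr).\tag{11}$$

We compute the gradient by Bismut's method [16]. Start the process at $y+\varepsilon e_r$ and subtract $\varepsilon e_r$ from the whole path. The result starts at $y$ and has denoiser $\hat x(t,\cdot+\varepsilon e_r)$. Apply Girsanov's theorem and differentiate at $\varepsilon=0$, using $\nabla\hat x=\mathrm{Cov}_t(x)$. This gives
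$$\mathbb E_Q[\nabla\Psi(r,Y_r)\cdot e_r]=\mathbb E_{Q^{(r)}}\big[\mathrm{Cov}_\Gamma(F,x\cdot e_r)+(f_\Gamma-f_r)\,\Xi\big].\tag{12}$$
Here $\Xi$ is the integral over $[r,\Gamma]$ of $\mathrm{Cov}_t(x)e_r$ against the driving Brownian motion. We could subtract $f_r$ because $\Xi$ has conditional mean zero.

By Itô's formula for $\hat x_t\cdot e_r$,
$$\Xi=(\hat x_\Gamma-\hat x_r)\cdot e_r-\int_r^\Gamma\mathrm{Cov}_t(x\cdot e_r,x\cdot\bar g)\,\nu(dt).$$
This is a functional of $Y$ that can be bounded under $P$. Since $\int_{r_0}^\Gamma t^{-1/2}\nu(dt)=O(\log w)$, Lemma D.1 and (10) give $\|\Xi\|_{2q}\lesssim1+\sqrt{rw}$. Also $\|F-f_\Gamma\|_{2q}$ and $\|f_\Gamma-f_r\|_{2q}$ are both $\lesssim r^{-1/2}$.

By Lemma A.1, (12) is therefore $\lesssim r^{-1/2}+\sqrt w$ in absolute value. Its integral in (11) is $\lesssim1+\sqrt{w\Gamma}\lesssim w^{1/4}$. ∎

## Appendix E Proof of Proposition 3.6

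Let $\tau,z_0,\dots,z_{w-1}$ be independent uniform signs. Define $p$, without conditioning on the first state, by
$$s_j=(z_j,\ \tau w^{-1/4}),\qquad a_j=\tau z_j\quad(j<w),\qquad s_w=0.$$
Let $\pi(\cdot\mid s)=\mathcal N(z,1)$, where $z$ is the first state coordinate. Its score is odd, so $\mathrm{sig}(\pi)=0$. The mean of $x$ moves by at least $w^{1/4}|\mathbb E_Q\tau|$. It suffices to show $\mathbb E_Q\tau\ge c\alpha$ for an absolute constant $c>0$.

**The Guidance.** Let $\Omega\in\mathbb R^w$ be the noisy actions minus the noisy first state coordinates. Then $|G_\pi|=\sqrt2|\Omega|$ and $x\cdot G_\pi=2\,\mathbf1_{\{\tau=-1\}}\,z\cdot\Omega$.

On $\{\tau=-1\}$, we have $\Omega=-2mz+\sqrt{2(1-m^2)}\,\xi$. So $z\cdot\Omega=-2mw+O(\sqrt w)$ and $|\Omega|=\sqrt{2w(1+m^2)}+O(1)$, with errors in $L^4$. Handling the normalization as in Lemma D.1, both rules satisfy
$$x\cdot g_r=-\alpha\,c_m\,m\sqrt w\,\mathbf1_{\{\tau=-1\}}+O_{L^4}(\alpha),\tag{13}$$
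for a deterministic $c_m\in[1,4]$. As in Lemma B.1, $\mathbb EZ^2\le e^{C\alpha^2K}$ when $c_0$ is small. Hence $\|Z-1\|_2\le Cc_0$.

**When the Sign Is Decided.** Summing the second state coordinates of $Y_r$ recovers $\tau$ with error probability at most $e^{-r\sqrt w/2}$. Therefore
$$\|\tau-\mathbb E[\tau\mid\mathcal F_r]\|_4\le4e^{-r\sqrt w/8}.\tag{14}$$
Conversely, given $\tau$, the chi-squared divergence of $Y_r$ from $\mathcal N(0,rI)$ is
$$\big(\cosh(2r)\,e^{r/\sqrt w}\big)^w-1\le e^{2r^2w+r\sqrt w}-1.$$
For $r\le c_2w^{-1/2}$ with $c_2$ small, the two conditional laws are thus within total variation $\frac12$. On this range,
$$\mathbb E\,\mathrm{Var}_r(\tau)\ge1-\mathbb E\big|\mathbb E[\tau\mid\mathcal F_r]\big|\ge\tfrac12.$$

**The Response.** Apply Lemma A.2 to $\tau$. By (13) and (14), replacing $\mathbb E_Q$ by $\mathbb E$ in the integrand costs at most $Cc_0\alpha$. The remainder in (13) contributes $O(\alpha w^{-1/4})$. Since $m\,\nu(dr)=dr/(1+r)$, the main term is
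$$\frac{\alpha\sqrt w}2\int_{r_0}^\infty c_m\,\mathbb E\,\mathrm{Var}_r(\tau)\,\frac{dr}{1+r}\ge\frac{c_2\alpha}8$$
for large $w$. Choosing $c_0$ small completes the proof. ∎

## Appendix F Related Work

**Trajectory Diffusion.** Janner et al. [17] introduced guided trajectory diffusion for planning. Jackson et al. [2] derived policy guidance from the likelihood ratio and noted that it is only approximate at positive noise. Goli et al. [1] used the behavior term, added stitching, and bounded the error of the ideal reweighted law. Theorem 3.2 concerns the law produced by the sampler, and it gives a reason for short windows that does not involve model error.

**Bias of Guidance.** Lu et al. [3] characterized exact guidance. Chidambaram et al. [4] and Bradley and Nakkiran [5] showed that standard guidance misses the intended tilt. Feynman–Kac representations of guided laws appear in [6–8], and identity (9) belongs to that family. The new step in Appendix C is to bound its entropy against a sampler run on pure noise, which removes any dependence on the shape of the data law.

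**Exact Steering.** Posterior sampling from a diffusion model is intractable in general under cryptographic assumptions [18]. Our failures occur in instances where importance sampling is easy. The linear-tilt identity behind shifted denoising is due to Moitra et al. [9]. Our contribution there is the guarantee for stitched feedback policies.

**Order of Denoising.** That coarse features are decided early in denoising is studied in [19, 20]. Weighting a perturbation by the motion still to come underlies the Wasserstein analysis of Oko et al. [21]. Our proofs use both ideas to measure how much of an action's consequence is fixed before guidance can influence it.
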